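\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\DL}{\textit{DL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\non}{{\sim}}
\newcommand{\up}{{\uparrow}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\dif}{\mathit{dif}}

\begin{document}

\title{The Classes of Domains for which\\ Defeasible Logic is Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Classes of Domains for which Defeasible Logic is Complete}
\institute{}
\maketitle

\begin{abstract}
Maher proved that the defeasible logic \DL\ is sound and complete for partial
models, when the domain ranges over all models of the first-order theory of the
intended domain. For finite defeasible theories with constraints, and any
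first-order constraint theory, we determine exactly which classes of domains
give soundness and completeness. The condition is a form of recursive saturation
for formulas with a bounded number of variables. We also show, for effectively
presented signatures, that if the consequences over a class of domains are
recursively enumerable at all, then the inference rules of \DL\ derive them from
the first-order theory of the class. If the rules are incomplete and the domains
are elementarily equivalent, then consequence is $\Pi^1_1$-hard.
\end{abstract}

\section{Introduction}

Defeasible logic is a rule-based formalism for reasoning with exceptions and
priorities. We study the version called \DL\ \cite{TOCL}, in its first-order
form, where rules may contain constraints over a domain such as numbers or trees.

Maher \cite{Maher} gave \DL\ a model theory based on partial models. His main
theorem states that a conclusion is provable from a theory $\T$ iff it holds in
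every model of $\T$ whose domain satisfies $\Th(\Hb)$, the first-order theory of
the Herbrand domain. He also outlined an extension to an arbitrary constraint
domain $\D$. For infinite $\D$ this semantics admits non-standard domains, and he
remarks that models over $\D$ alone do not, in general, characterize provability.
Two questions are left unanswered. Which domains are needed? And when the rules
are incomplete for the domains of interest, could stronger rules be complete?

Sufficient conditions are known from logic programming, to which \DL\ is related
by a metaprogram \cite{MG99}. Kunen \cite{Kunen} showed that the finite stages of
Fitting's operator \cite{Fitting} capture the three-valued consequences of a
completed program, and Stuckey \cite{Stuckey} extended this to constraints. The
underlying fact is that positive inductions close by stage $\omega$ in a
saturated structure, and recursive saturation is enough \cite{Barwise75}. Barwise
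and Moschovakis \cite{BM} studied inductions over all the models of a theory. In
the other direction, Blair \cite{Blair} showed that negation over Herbrand models
can be $\Pi^1_1$-complete.

The closest work on necessary conditions concerns a single structure. Barwise
\cite{Barwise77} analysed closure ordinals by means of formulas with finitely
many variables. Rubin \cite{Rubin} identified the closure ordinal of a
``reasonable'' structure with an ordinal that measures its saturation, and
applied this to fields. The link between saturation and closure in one structure
is thus not new here. For classes of finite structures, it is known that
unbounded inductions correspond to infinitely many finite-variable types
\cite{DLW}, and that their stages can serve as numbers \cite{BK}. We use both
ideas, together with Moschovakis's comparison of stages \cite{Moschovakis}.

We answer the two questions for an arbitrary class $\K$ of domains. Defeasible
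theories are finite throughout. Call the formulas over finitely many symbols and
variables a \emph{fragment}. Theorem~\ref{thm:main} shows that \DL, with a
constraint theory $\Gamma$, is sound and complete for $\K$ exactly when the
members of $\K$ satisfy $\Gamma$, and each recursively enumerable (r.e.) set of
sentences from one fragment that is consistent with $\Gamma$ holds in some member
that is recursively saturated for that fragment. Maher's theorem is the case
where $\Gamma=\Th(\Hb)$ and $\K$ contains all models of $\Gamma$. Sufficiency is
a refinement of Kunen's argument. The main contribution is necessity, which
requires one defeasible theory to detect, in all members of $\K$ at once, the
different ways in which the condition can fail. It does not reduce to the case of
one structure: the logic can be complete for a class and incomplete for each of
its members.

For effectively presented signatures, Theorem~\ref{thm:effective} shows that
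stronger effective rules never restore completeness. If any effective proof
system is sound and complete for $\K$, then so is \DL\ with the constraint theory
$\Th(\K)$. The theorem also determines when consequence over $\K$ is decidable.

Sections~\ref{sec:DL} and~\ref{sec:models} present the logic and its models.
Section~\ref{sec:complete} proves the characterization, and
Section~\ref{sec:other} treats other proof systems. We then apply the results to
familiar domains and to related logics.

\section{The Defeasible Logic \DL\ with Constraints}\label{sec:DL}

Fix a signature $\Sigma$ of pre-defined symbols, including $=$. A \emph{domain}
is a non-empty $\Sigma$-structure in which $=$ is identity. An \emph{atom}
applies a predicate symbol outside $\Sigma$ to $\Sigma$-terms; there is an
unlimited supply of such symbols. A \emph{literal} $q$ is an atom or a negated
atom, and $\non q$ is its complement.

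A \emph{rule} $r$ has a \emph{constraint}, which is a first-order
$\Sigma$-formula and may be absent, a finite set $A(r)$ of antecedent literals,
and a head literal. It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a
defeater ($\leadsto$). A \emph{theory} $\T$ consists of finitely many facts
(literals), finitely many rules, and an acyclic superiority relation $>$ on the
rules. It is \emph{plain} if it has only defeasible rules, no facts, an empty
superiority relation, and only atomic constraints. A \emph{conclusion} is a
variable-free literal with one of the tags $+\Delta$, $-\Delta$, $+\partial$,
$-\partial$. These express success and failure of definite and of defeasible
proof.

Over a domain $\E$, a fact has an instance for each valuation of its variables,
and a rule has an instance for each valuation that satisfies its constraint. The
literals in an instance have elements of $\E$ as arguments. Instances inherit the
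superiority relation. Let $F$ be the set of instances of facts. Let $R[q]$ be the
set of rule instances with head $q$, let $R_s[q]$ contain the strict ones, and
let $R_{sd}[q]$ contain the strict and the defeasible ones.

The inference rules of \DL\ define an operator $\W$ on sets $X$ of tagged
literals over $\E$. For $d\in\{\Delta,\partial\}$, write $+d\,r$ if
$+d\,a\in X$ for all $a\in A(r)$, and $-d\,r$ if $-d\,a\in X$ for some
$a\in A(r)$. Then $\W(X)$ contains
\begin{itemize}
\item $+\Delta q$ iff $q\in F$ or $\exists r\in R_s[q]\ {+\Delta r}$;
\item $-\Delta q$ iff $q\notin F$ and $\forall r\in R_s[q]\ {-\Delta r}$;
\item $+\partial q$ iff $+\Delta q\in X$, or all of the following hold:
 \begin{itemize}
 \item $\exists r\in R_{sd}[q]\ {+\partial r}$,
 \item $-\Delta\non q\in X$,
 \item $\forall s\in R[\non q]\ \bigl({-\partial s}$ or
   $\exists t\in R_{sd}[q]\ ({+\partial t}$ and $t>s)\bigr)$;
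 \end{itemize}
\item $-\partial q$ iff $-\Delta q\in X$, and one of the following holds:
 \begin{itemize}
 \item $\forall r\in R_{sd}[q]\ {-\partial r}$,
 \item $+\Delta\non q\in X$,
 \item $\exists s\in R[\non q]\ \bigl({+\partial s}$ and
   $\forall t\in R_{sd}[q]\ ({-\partial t}$ or $t\not>s)\bigr)$.
 \end{itemize}
\end{itemize}
This operator is monotone. Its stages are $\W\up0=\emptyset$ and
$\W\up(\alpha+1)=\W(\W\up\alpha)$, with unions at limit ordinals.

\begin{definition}
Let $\Gamma$ be a set of $\Sigma$-sentences, the \emph{constraint theory}. We
write $\T\vdash_\Gamma c$ if there is a finite $n$ such that $c\in\W\up n$ over
every model of $\Gamma$.
\end{definition}

We will see that ``$c\in\W\up n$'' is expressed by a $\Sigma$-sentence. A proof
therefore consists of $n$ unfoldings of the inference rules, followed by a
first-order deduction from $\Gamma$. When $\Gamma=\Th(\D)$, the definition says
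that $c$ appears at a finite stage over $\D$. This is the bottom-up proof system
of \cite{MG99}, which \cite{Maher} adopts for infinite domains. Over a finite
Herbrand domain it agrees with the usual definition by finite derivations.

\begin{example}
Let $\Hb$ be the Herbrand domain of $0$ and $s$, thought of as days. An account
is presumed clear unless a claim is open on some day, and open claims normally
stay open:
\[
\Rightarrow\rel{clear}\qquad
\rel{open}(X)\Rightarrow\neg\rel{clear}\qquad
\rel{open}(X)\Rightarrow\rel{open}(s(X)).
\]
The conclusion $-\partial\,\rel{open}(s^n(0))$ first appears at stage $n+2$, so
$+\partial\,\rel{clear}$ first appears at stage $\omega+1$. It belongs to every
fixed point of $\W$ over $\Hb$, but it is not provable with the constraint theory
$\Th(\Hb)$.
\end{example}

\section{Models over a Class of Domains}\label{sec:models}

A set $X$ is \emph{coherent} if it never contains both $+d\,q$ and $-d\,q$. If a
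partial interpretation is identified with the set of tagged literals that hold in
it, then the four conditions on models in \cite{Maher} say that this set is a
fixed point of $\W$. We take this as the definition.

\begin{definition}
An \emph{$\E$-model} of $\T$ is a coherent fixed point of $\W$ over $\E$. For a
class $\K$ of domains, $\T\models_\K c$ means that $c$ belongs to every
$\E$-model of $\T$, for every $\E\in\K$. The class $\K$ is \emph{adequate} for
$\Gamma$ if, for all $\T$ and $c$, we have $\T\vdash_\Gamma c$ iff
$\T\models_\K c$.
\end{definition}

We write $\Mod(\Gamma)$ for the class of domains that satisfy $\Gamma$, and
$\Th(\K)$ for the set of $\Sigma$-sentences true throughout $\K$.

\begin{lemma}\label{lem:least}
Over every domain, the least fixed point of $\W$ is the least model of $\T$.
\end{lemma}
\begin{proof}
If $X$ is coherent then $+d\,r$ and $-d\,r$ exclude each other. Comparing the
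conditions for $+d\,q$ and $-d\,q$ item by item shows that $\W(X)$ is coherent.
The union of a chain of coherent sets is coherent. So every stage is coherent,
including the least fixed point. \qed
\end{proof}

Soundness follows at once: if $\K\subseteq\Mod(\Gamma)$ and $\T\vdash_\Gamma c$,
then $\T\models_\K c$. To describe completeness we need some more terminology.

A \emph{fragment} $L$ is given by a finite part of $\Sigma$, including $=$, and a
number $k\geq1$. The \emph{$L$-formulas} use only these symbols and the variables
$x_1,\dots,x_k$, which may be quantified repeatedly. They are built with $\neg$,
$\wedge$ and $\exists$ from the unnested atomic formulas $P(\bar z)$ and
$f(\bar z)=y$, where $\bar z,y$ are variables and $f$ may be a constant. Other
connectives are abbreviations. A fragment has finitely many atomic formulas.

Let $\Phi$ be a set of $L$-formulas and $\bar a$ a $(k-1)$-tuple in a domain
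$\E$. We say that $\Phi$ is \emph{satisfiable at $\bar a$} if $(\bar a,b)$
satisfies $\Phi$ for some $b$. It is \emph{omitted at $\bar a$} if its finite
subsets are satisfiable at $\bar a$ and $\Phi$ itself is not.

\begin{definition}
A domain is \emph{$L$-saturated} if no r.e.\ set of $L$-formulas is omitted at
any tuple. It is \emph{$L$-finite} if the $L$-formulas define only finitely many
$k$-ary relations on it.
\end{definition}

Since variables can be permuted, the choice of $x_k$ as the unknown is
immaterial. Every $L$-finite domain is $L$-saturated, because in it $\Phi$ is
equivalent to a finite subset. Every $\omega$-saturated domain is $L$-saturated
for all $L$, and every consistent set of sentences has an $\omega$-saturated
model \cite{CK}.

\begin{definition}
$\K$ \emph{covers} $\Gamma$ if $\K\subseteq\Mod(\Gamma)$ and, for every fragment
$L$ and every r.e.\ set $\Psi$ of $L$-sentences consistent with $\Gamma$, some
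$L$-saturated member of $\K$ satisfies $\Psi$.
\end{definition}

Thus $\Mod(\Gamma)$ covers $\Gamma$. We will also need a standard observation.

\begin{lemma}\label{lem:finite}
If $\E$ is $L$-finite, then it satisfies a sentence $\sigma$ all of whose models
are $L$-finite and satisfy the same $L$-sentences as $\E$.
\end{lemma}
\begin{proof}
Choose $L$-formulas $\rho_1,\dots,\rho_m$ that define all the $L$-definable
relations of $\E$. Each atomic $L$-formula, and each formula $\neg\rho_i$,
$\rho_i\wedge\rho_j$ or $\exists x_l\,\rho_i$, is equivalent in $\E$ to some
$\rho_h$. Let $\sigma$ state these finitely many equivalences, and state which
$\rho_i$ are satisfiable and which are not. By induction, every $L$-formula is
equivalent under $\sigma$ to some $\rho_h$. Both claims follow. \qed
\end{proof}

\section{Completeness}\label{sec:complete}

We first translate between defeasible theories and inductive definitions, and
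deduce that covering classes are adequate. We then construct a definition that
detects a failure to cover.

\subsection{Defeasible Theories and Inductive Definitions}

A \emph{system} is a finite list of clauses $P_j(\bar x_j)\leftarrow\phi_j$, one
for each of its relation symbols $P_j$. The body $\phi_j$ has its free variables
among the distinct variables $\bar x_j$. It is built with
$\wedge,\vee,\exists,\forall$ from atomic $\Sigma$-formulas, their negations, and
formulas $P_i(\bar z)$. Any first-order formula in which the $P_i$ occur only
positively can be put in this form.

Over a domain, a system defines a monotone operator, with stages as above. Its
\emph{solution} is the least fixed point, which is contained in every family of
relations closed under the clauses. We may extend a system by clauses for new
symbols. The old relations are then unchanged, and the new ones are the least
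relations closed under the new clauses. A \emph{goal} is a nullary symbol $G$
together with a system defining it. It is \emph{true in $\E$} if it holds in the
solution over $\E$. Every $\Sigma$-sentence can be regarded as a goal.

\begin{lemma}\label{lem:togoal}
From $\T$ and $c$ we can compute a goal $G$ such that, over every domain, $G$
holds at stage $n+1$ iff $c\in\W\up n$, and $G$ is true iff $c$ is in the least
model of $\T$.
\end{lemma}
\begin{proof}
Represent $X$ by one relation for each tag, sign, and predicate symbol of $\T$ or
$c$. A quantifier over instances with head $q$ becomes a finite disjunction or
conjunction over rules, followed by quantifiers over the variables of the rule.
These are restricted by the constraint and by the equations between the arguments
of the head and those of $q$. Facts are treated likewise, and $t>s$ depends only
on the two rules. Since $X$ occurs only positively, we obtain a system with the
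stages of $\W$. Add a clause for $G$ whose body says that $c\in X$. \qed
\end{proof}

The converse combines the Lloyd--Topor treatment of quantifiers \cite{LT} with
the familiar simulation of failure by conflicting rules \cite{AMB}.

\begin{lemma}\label{lem:totheory}
From a goal $G$ we can compute a plain theory $\T$ and a nullary atom $p$ such
that, over every domain, $G$ is true iff $+\partial p$ is in the least model of
$\T$.
\end{lemma}
\begin{proof}
For each subformula $\psi$ of a body, let $[\psi]$ and $\langle\psi\rangle$ be
atoms with new predicate symbols, whose arguments are the free variables of
$\psi$. For each clause take the rule $[\phi_j]\Rightarrow p_j(\bar x_j)$, and
let $p$ be the symbol $p_j$ that corresponds to $G$. Add the following rules,
where $\gamma$ is an atomic constraint.
\[
\begin{array}{l@{\qquad}l}
\psi & \text{rules}\\ \hline
\gamma & \gamma\Rightarrow[\psi]\\
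\neg\gamma & {}\Rightarrow[\psi];\quad \gamma\Rightarrow\neg[\psi]\\
P_j(\bar z) & p_j(\bar z)\Rightarrow[\psi]\\
\chi\wedge\chi' & [\chi],[\chi']\Rightarrow[\psi]\\
\chi\vee\chi' & [\chi]\Rightarrow[\psi];\quad[\chi']\Rightarrow[\psi]\\
\exists y\,\chi & [\chi]\Rightarrow[\psi]\\
\forall y\,\chi & {}\Rightarrow[\psi];\quad
  \langle\chi\rangle\Rightarrow\neg[\psi];\quad
  {}\Rightarrow\langle\chi\rangle;\quad
  [\chi]\Rightarrow\neg\langle\chi\rangle
\end{array}
\]
Stage 1 consists of all $-\Delta q$, and no $+\Delta q$ ever appears. At later
stages, $+\partial a$ is inferred iff $+\partial r$ for some instance $r$ with
head $a$, and $-\partial s$ for every instance $s$ with head $\neg a$. In the
second row this happens exactly when there is no opposing instance, that is, when
$\gamma$ is false. In the last row, $-\partial\langle\chi\rangle$ is inferred
exactly from $+\partial[\chi]$, and $+\partial[\psi]$ is inferred exactly from
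$-\partial\langle\chi\rangle$ for all values of $y$. The remaining rules have no
opponents.

Transfinite induction now shows that $+\partial[\psi]$ and, in the last row,
$-\partial\langle\chi\rangle$ appear only at valuations where $\psi$,
respectively $\chi$, is true in the solution, and that $+\partial p_j(\bar a)$
appears only if $P_j(\bar a)$ holds there. Conversely, read $P_j$ as the set of
$\bar a$ such that $+\partial p_j(\bar a)$ is in the least model. By induction on
$\psi$, whenever $\psi$ is true under this reading, $+\partial[\psi]$ is in the
least model. So this reading is closed under the clauses, and contains the
solution. \qed
\end{proof}

The next lemma combines the reuse of variables in \cite{Barwise77} with the
saturation argument of \cite{Barwise75,Kunen}.

\begin{lemma}\label{lem:stages}
From a system we can compute a fragment $L$ and, for each finite $n$,
$L$-formulas $P_j^n$ that define stage $n$ over every domain. Over an
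$L$-saturated domain, the solution is the union of the finite stages.
\end{lemma}
\begin{proof}
Unnest terms by means of existential quantifiers. Rename variables so that all
are among $x_1,\dots,x_m$, where $m\geq1$, and each $\bar x_j$ is an initial
segment of this list. Let $L$ have the $\Sigma$-symbols of the system and $2m$
variables. Let $P_j^0$ be false and let $P_j^{n+1}$ be $\phi_j^n$. Here $\psi^n$
is obtained from $\psi$ by replacing each $P_i(\bar z)$ with
\[
\exists\bar w\,\bigl(\bar w=\bar z\wedge
 \exists\bar x_i\,(\bar x_i=\bar w\wedge P_i^n)\bigr),
\]
for distinct variables $\bar w$ among $x_{m+1},\dots,x_{2m}$. These formulas
define the stages, and $\psi^n$ implies $\psi^{n+1}$.

Let the domain be $L$-saturated. We show, by induction on the subformulas $\psi$
of the bodies, that if $\psi$ holds at a valuation under stage $\omega$, then
some $\psi^n$ holds there. Only $\psi=\forall y\,\chi$ needs an argument. Suppose
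that every $\psi^n$ fails. Then each finite subset of the r.e.\ set
$\{\neg\chi^n\mid n<\omega\}$ is satisfied by some value of $y$. By saturation,
one value satisfies the whole set. But $\chi$ holds for that value under stage
$\omega$, contrary to the induction hypothesis. Taking $\psi=\phi_j$ shows that
stage $\omega$ is closed under the clauses. \qed
\end{proof}

\begin{proposition}\label{prop:suff}
If $\K$ covers $\Gamma$, then $\K$ is adequate for $\Gamma$. In particular,
$\Mod(\Gamma)$ is adequate for $\Gamma$.
\end{proposition}
\begin{proof}
Soundness was noted above. Suppose that $\T\not\vdash_\Gamma c$. Take $G$ from
Lemma~\ref{lem:togoal} and $L$ from Lemma~\ref{lem:stages}. No $G^n$ follows from
$\Gamma$, and $G^n$ implies $G^{n+1}$. By compactness,
$\Psi=\{\neg G^n\mid n<\omega\}$ is consistent with $\Gamma$. So some
$L$-saturated $\E\in\K$ satisfies $\Psi$. By Lemma~\ref{lem:stages}, $G$ is false
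in $\E$. Hence the least $\E$-model of $\T$ does not contain $c$. \qed
\end{proof}

\subsection{Counting in an Arbitrary Domain}\label{sec:count}

A test for saturation must refer to codes of formulas, but a domain need not
contain numbers. We obtain them from the process of distinguishing tuples. Fix a
fragment $L$ with $k$ variables. None of the systems below depends on the domain.

For $k$-tuples $\bar a,\bar b$ and a $2k$-ary relation $Y$, let
$\dif(\bar a,\bar b;Y)$ say that $\bar a$ and $\bar b$ disagree on an atomic
$L$-formula, or that for some $i\leq k$
\[
\exists a\,\forall b\ Y(\bar a[i/a],\bar b[i/b])\ \vee\
\exists b\,\forall a\ Y(\bar a[i/a],\bar b[i/b]).
\]
Here $\bar a[i/a]$ is $\bar a$ with its $i$th entry replaced by $a$. This formula
is positive in $Y$. Let $Y^0=\emptyset,Y^1,\dots$ be its finite stages. We use the
standard pebble-game theorem \cite{Barwise77,EF}: there are finitely many
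inequivalent $L$-formulas of quantifier rank at most $n$, and $Y^{n+1}$ consists
of the pairs that disagree on one of them. It follows that $Y^{n+1}=Y^n$ for some
$n$ iff the domain is $L$-finite.

Call a $2k$-tuple $u$ a \emph{numeral} of \emph{value} $|u|=n$ if
$u\in Y^{n+1}\setminus Y^n$. The values form an initial segment of $\omega$,
possibly empty. They exhaust $\omega$ iff the domain is not $L$-finite. In the
clauses that follow, each variable in a numeral position stands for a $2k$-tuple.

Let $\rel{Zero}(u)$ abbreviate the first-order formula $\dif(u;\emptyset)$. The
following system is a finite-stage form of stage comparison \cite{Moschovakis}.
Note that $\rel{Out}$ occurs positively in it.
\begin{align*}
\rel{Succ}(u,v)\leftarrow{}&\rel{Out}(u,v)\wedge\dif(v;\rel{In}(u,\cdot))\\
\rel{In}(v,w)\leftarrow{}&(\rel{Zero}(v)\wedge\rel{Zero}(w))\\
 &\vee\exists u\,(\rel{Succ}(u,v)\wedge\dif(w;\rel{In}(u,\cdot)))\\
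\rel{Out}(v,w)\leftarrow{}&(\rel{Zero}(v)\wedge\neg\rel{Zero}(w))\\
 &\vee\exists u\,(\rel{Succ}(u,v)\wedge\neg\dif(w;\neg\rel{Out}(u,\cdot)))\\
\rel{Last}(u)\leftarrow{}&\rel{In}(u,u)\wedge
 \forall w\,(\rel{In}(u,w)\vee\neg\dif(w;\neg\rel{Out}(u,\cdot)))
\end{align*}

\begin{lemma}\label{lem:numerals}
Over every domain:
\begin{itemize}
\item $\rel{In}(v,w)$ iff $v$ is a numeral and $w\in Y^{|v|+1}$;
\item $\rel{Out}(v,w)$ iff $v$ is a numeral and $w\notin Y^{|v|+1}$;
\item $\rel{Succ}(u,v)$ iff $u,v$ are numerals and $|v|=|u|+1$;
\item $\rel{Last}(u)$ iff $u$ is a numeral of greatest value.
\end{itemize}
\end{lemma}
\begin{proof}
Under the stated relations, if $|u|=n$ then $\dif(w;\rel{In}(u,\cdot))$ and
$\dif(w;\neg\rel{Out}(u,\cdot))$ both say that $w\in Y^{n+2}$. So the first three
relations are closed under their clauses, and contain the solution.

Conversely, we show by induction on $|v|$ that the solution gives
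$\rel{In}(v,\cdot)$ and $\rel{Out}(v,\cdot)$ as stated. For $|v|=0$ use the first
disjuncts. If $|v|=n+1$ then there are numerals $u$ of value $n$, and the
induction hypothesis gives $\rel{Succ}(u,v)$ for each of them. The second
disjuncts then give the claim for $v$. Finally, the body of $\rel{Last}(u)$ says
that $u$ is a numeral and $Y^{|u|+2}\subseteq Y^{|u|+1}$. \qed
\end{proof}

Let $Q$ be a relation between natural numbers and, possibly, elements of the
domain. A defined relation $P$ \emph{represents} $Q$ if, over every domain,
$P(\bar u,\bar a)$ implies that $\bar u$ are numerals with $Q(|\bar u|,\bar a)$,
and the converse holds over every domain that is not $L$-finite.

Let $\Phi_e$ be the $e$th r.e.\ set of $L$-formulas. Let $\phi_{e,n}$ be the
conjunction of those members enumerated within $n$ steps, the empty conjunction
being a valid sentence. Thus $\phi_{e,n+1}$ implies $\phi_{e,n}$.

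\begin{lemma}\label{lem:represent}
Every r.e.\ relation on $\omega$ is represented in a system computable from an
index for it. There are also defined relations $\rel{Holds}(e,n,\bar x)$ and
$\rel{Fails}(e,n,\bar x)$ that represent the truth and the falsity of
$\phi_{e,n}$ at the $k$-tuple $\bar x$.
\end{lemma}
\begin{proof}
$\rel{In}(u,u)$ says that $u$ is a numeral, and
$\rel{In}(u,v)\wedge\rel{In}(v,u)$ says that $|u|=|v|$. With $\rel{Zero}$ and
$\rel{Succ}$, these represent the graphs of the initial primitive recursive
functions. Composition is expressed by existential quantification, and primitive
recursion by
\begin{align*}
P(\bar u,n,v)\leftarrow{}&(\rel{Zero}(n)\wedge P_0(\bar u,v))\\
&\vee\exists m,w\,(\rel{Succ}(m,n)\wedge P(\bar u,m,w)\wedge P_1(\bar u,m,w,v)).
\end{align*}
The intended relation is closed under this clause over every domain. When all
values exist, induction on $|n|$ gives the converse inclusion. An r.e.\ relation
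is a projection of the zero set of a primitive recursive function, so the first
claim follows.

Next define $\rel{True}(m,\bar x)$ and $\rel{False}(m,\bar x)$, with one disjunct
for each atomic $L$-formula $\alpha$, one each for $\neg$ and $\wedge$, and one
for each $\exists x_i$. Each disjunct quantifies $m',m''$ existentially, uses a
represented relation to check the form of the formula coded by $m$, and imposes
the condition below. Here $m',m''$ code $\chi',\chi''$.
\[
\begin{array}{l@{\quad}l@{\quad}l}
m\text{ codes}&\rel{True}(m,\bar x)&\rel{False}(m,\bar x)\\ \hline
\alpha&\alpha(\bar x)&\neg\alpha(\bar x)\\
\neg\chi'&\rel{False}(m',\bar x)&\rel{True}(m',\bar x)\\
\chi'\wedge\chi''&\rel{True}(m',\bar x)\wedge\rel{True}(m'',\bar x)
 &\rel{False}(m',\bar x)\vee\rel{False}(m'',\bar x)\\
\exists x_i\,\chi'&\exists x_i\,\rel{True}(m',\bar x)
 &\forall x_i\,\rel{False}(m',\bar x)
\end{array}
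\]
There are finitely many disjuncts because $L$ is a fragment. Truth and falsity
are closed under these clauses. When all values exist, induction on formulas
gives the converse inclusion. To obtain $\rel{Holds}$ and $\rel{Fails}$, compose
these relations with the r.e.\ relation ``$m$ codes $\phi_{e,n}$''. \qed
\end{proof}

\subsection{A Test for Saturation}

To say that $\Phi_e$ is omitted, we must say that \emph{every} $\phi_{e,n}$ is
satisfiable. A direct universal quantifier over numerals would use $\rel{In}$
negatively. We quantify over elements of the domain instead:
\[
\rel{Omit}(e,\bar z)\leftarrow
\forall y\,\exists n\,\bigl(\rel{Fails}(e,n,\bar z,y)\wedge
 \exists y'\,\rel{Holds}(e,n,\bar z,y')\bigr).
\]
An omitted set then supplies the missing quantifier. We write
\[
\forall^{e,\bar z}n\ \theta(n)\qquad\text{for}\qquad
\forall y\,\exists n\,(\rel{Fails}(e,n,\bar z,y)\wedge\theta(n)),
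\]
which is positive whenever $\theta$ is.

\begin{lemma}\label{lem:omit}
Over every domain:
\begin{enumerate}
\item $\rel{Omit}(e,\bar a)$ iff $e$ is a numeral and $\Phi_{|e|}$ is omitted at
$\bar a$. Such $e,\bar a$ exist iff the domain is not $L$-saturated.
\item If $\rel{Omit}(e,\bar a)$ and $Q\subseteq\omega$ is closed downwards, then
$\forall^{e,\bar a}n\ (|n|\in Q)$ holds iff $Q=\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Suppose $\rel{Omit}(e,\bar a)$. Then $e$ is a numeral, and each $y$ falsifies
some $\phi_{|e|,n}$ that is satisfiable at $\bar a$. So $\Phi_{|e|}$ is not
satisfiable at $\bar a$. If there were a greatest $n$ with $\phi_{|e|,n}$
satisfiable, a witness for it would satisfy all the satisfiable ones, which is
impossible. Hence all are satisfiable, and $\Phi_{|e|}$ is omitted. Conversely, if
some r.e.\ set is omitted then the domain is not $L$-finite. All values then
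exist and $\rel{Holds}$ and $\rel{Fails}$ are exact, so the body of the clause
holds for any numeral whose value is an index of that set.

(2) Each $y$ falsifies some $\phi_{|e|,n}$, which gives the implication from
$Q=\omega$. For the converse, given $m$, choose $y$ that satisfies
$\phi_{|e|,m}$. The corresponding numeral $n$ has $|n|>m$ and $|n|\in Q$, so
$m\in Q$. \qed
\end{proof}

For use in Section~\ref{sec:other}, our test has a machine as a parameter. Let
$M$ be a deterministic two-counter machine, started with both counters zero. For
each state $j$ define $\rel{Run}_j(t,u,v)$, meaning that after $|t|$ steps $M$ is
in state $j$ with counters $|u|,|v|$. The initial state has the disjunct
$\rel{Zero}(t)\wedge\rel{Zero}(u)\wedge\rel{Zero}(v)$. Each transition from $i$
to $j$ contributes a disjunct
\[
\exists t',u',v'\,(\rel{Run}_i(t',u',v')\wedge\rel{Succ}(t',t)\wedge\tau),
\]
where $\tau$ expresses the test and update by $\rel{Zero}$, $\rel{Succ}$ and
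equality of values. The counters never exceed the elapsed time, so the numerals
needed exist whenever $t$ does. Induction on $|t|$ shows that $\rel{Run}_j$ has
its intended meaning over \emph{every} domain. Let $\rel{Alive}(t)$ be the
disjunction of $\exists u,v\,\rel{Run}_j(t,u,v)$ over the non-halting states $j$.

\begin{proposition}\label{prop:test}
Let $\Psi=\Phi_d$ be an r.e.\ set of $L$-sentences. From $M$ we can compute a
goal $\rel{Test}_M$ with the following properties.
\begin{enumerate}
\item If $M$ never halts, then $\rel{Test}_M$ is false in exactly those domains
that satisfy $\Psi$, are $L$-saturated, and are not $L$-finite.
\item If $M$ halts at step $s$, then $\rel{Test}_M$ is false in every domain that
satisfies $\phi_{d,s}$ and has a numeral of value $s$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\rel{Is}_d$ represent $\{d\}$, and define
\begin{align*}
\rel{Test}_M\leftarrow{}&\neg\exists u\,\rel{Zero}(u)\\
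&\vee\exists u\,(\rel{Last}(u)\wedge\rel{Alive}(u))\\
&\vee\exists e,n,\bar x\,(\rel{Is}_d(e)\wedge\rel{Fails}(e,n,\bar x)
   \wedge\rel{Alive}(n))\\
&\vee\exists e,\bar z\,(\rel{Omit}(e,\bar z)\wedge
   \forall^{e,\bar z}n\ \rel{Alive}(n)).
\end{align*}

(1) Here $\rel{Alive}$ holds of all numerals. So one of the first two disjuncts
holds iff the domain is $L$-finite. If it is not $L$-finite, the third holds iff
some member of $\Psi$ is false. By Lemma~\ref{lem:omit}, the fourth holds iff the
domain is not $L$-saturated.

(2) Here $\rel{Alive}$ holds exactly of the numerals of value less than $s$. The
first two disjuncts fail because there is a numeral of value $s$. The third fails
because $\phi_{d,s}$ implies $\phi_{d,n}$ for $n<s$. The fourth fails by
Lemma~\ref{lem:omit}(2). \qed
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a set of $\Sigma$-sentences and $\K$ a class of domains. The
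following are equivalent.
\begin{enumerate}
\item For every theory $\T$ and conclusion $c$: $\T\vdash_\Gamma c$ iff
$\T\models_\K c$.
\item The same holds for plain theories and conclusions $+\partial p$ with $p$
nullary.
\item $\K$ covers $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:suff} shows that (3) implies (1), and (2) is a special case
of (1). Assume (2). Since $\Mod(\Gamma)$ is adequate, Lemma~\ref{lem:totheory}
gives:
\begin{equation}\label{eq:goals}
\text{a goal is true throughout $\K$ iff it is true throughout $\Mod(\Gamma)$.}
\tag{$*$}
\end{equation}
Applying this to the sentences of $\Gamma$ shows that $\K\subseteq\Mod(\Gamma)$.

Let $\Psi$ be an r.e.\ set of $L$-sentences consistent with $\Gamma$, and suppose
that no $L$-saturated member of $\K$ satisfies $\Psi$. Let $\E$ be an
$\omega$-saturated model of $\Gamma\cup\Psi$.

If $\E$ is $L$-finite, take $\sigma$ from Lemma~\ref{lem:finite}. Every model of
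$\sigma$ is an $L$-saturated model of $\Psi$. So $\neg\sigma$ is true throughout
$\K$ and false in $\E$. If $\E$ is not $L$-finite, take a machine $M$ that never
halts. By Proposition~\ref{prop:test}(1), $\rel{Test}_M$ is true throughout $\K$
and false in $\E$. Both cases contradict \eqref{eq:goals}. \qed
\end{proof}

A set of sentences consistent with $\Th(\D)$ holds in all models of $\Th(\D)$. So
in the setting of \cite{Maher} the condition is simpler.

\begin{corollary}\label{cor:complete}
A class $\K$ is adequate for $\Th(\D)$ iff $\K\subseteq\Mod(\Th(\D))$ and $\K$
has an $L$-saturated member for each fragment $L$. In particular, the $\D$-models
alone characterize provability iff $\D$ is $L$-saturated for every $L$.
\end{corollary}

\section{Other Proof Systems}\label{sec:other}

In this section $\Sigma$ is countable and effectively presented. We regard
$\models_\K$ as a set of pairs $(\T,c)$, and hardness refers to many-one
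reductions. An effective proof system can be sound and complete for $\K$ only if
$\models_\K$ is r.e.

We use two classical facts. Halting of two-counter machines from zero counters is
$\Sigma^0_1$-complete \cite{Minsky}. And there is a uniformly decidable family of
trees $U_t\subseteq\omega^{<\omega}$ such that the set of $t$ for which $U_t$ has
no infinite branch is $\Pi^1_1$-complete \cite[Ch.~16]{Rogers}. By
Lemma~\ref{lem:totheory}, it suffices to give reductions to the problem of
whether a goal is true throughout $\K$.

\begin{proposition}\label{prop:hard}
If $\K$ is not adequate for $\Th(\K)$, then $\models_\K$ is $\Pi^0_1$-hard. If,
in addition, the members of $\K$ are elementarily equivalent, then $\models_\K$
is $\Pi^1_1$-hard.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, there are $L$ and a set $\Psi=\Phi_d$ of
$L$-sentences, consistent with $\Th(\K)$, that no $L$-saturated member of $\K$
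satisfies. Let $\E$ be a model of $\Th(\K)\cup\Psi$. Every sentence true in $\E$
is true in some member of $\K$, since otherwise its negation would belong to
$\Th(\K)$. Hence $\E$ is not $L$-finite, by Lemma~\ref{lem:finite}.

If $M$ never halts, then $\rel{Test}_M$ is true throughout $\K$, by
Proposition~\ref{prop:test}(1). Suppose that $M$ halts at step $s$. The statement
``$\phi_{d,s}$ holds and there is a numeral of value $s$'' is first-order, by
Lemma~\ref{lem:stages}. It is true in $\E$, and so in some member of $\K$. By
Proposition~\ref{prop:test}(2), $\rel{Test}_M$ is false in that member. This
proves $\Pi^0_1$-hardness.

Now let the members of $\K$ be elementarily equivalent. They all satisfy $\Psi$,
so none is $L$-saturated, and each has numerals of all values. Identify finite
sequences with their codes under a computable bijection with $\omega$. Given $t$,
let $\rel{Off}(v)$ represent $v\notin U_t$, let $\rel{Root}(v)$ represent ``$v$
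is the empty sequence'', and let $\rel{Child}(v,i,w)$ represent ``$w$ is $v$
extended by $i$''. Define
\begin{align*}
\rel{Good}(e,\bar z,v)\leftarrow{}&\rel{Off}(v)\vee
  \forall^{e,\bar z}n\ \rel{Upto}(e,\bar z,v,n)\\
\rel{Upto}(e,\bar z,v,n)\leftarrow{}&\rel{Zero}(n)\vee
  \exists i,w\,\bigl(\rel{Succ}(i,n)\wedge\rel{Upto}(e,\bar z,v,i)\\
 &\qquad\qquad\qquad{}\wedge\rel{Child}(v,i,w)\wedge\rel{Good}(e,\bar z,w)\bigr)\\
G_t\leftarrow{}&\exists e,\bar z,v\,(\rel{Omit}(e,\bar z)\wedge\rel{Root}(v)
  \wedge\rel{Good}(e,\bar z,v)).
\end{align*}
Call a sequence \emph{good} if no infinite branch of $U_t$ extends it. The good
sequences form the least set that contains every sequence outside $U_t$, and
contains a sequence whenever it contains all its children.

Take a member of $\K$, and any $e,\bar z$ in it with $\rel{Omit}(e,\bar z)$. Such
parameters exist by Lemma~\ref{lem:omit}(1). For numerals $v,n$, the clauses for
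$\rel{Good}$ and $\rel{Upto}$ depend only on these relations at the same
$e,\bar z$ and at numerals. By Lemma~\ref{lem:omit}(2), the relations ``$|v|$ is
good'' and ``the first $|n|$ children of $|v|$ are good'' are closed under the
clauses. So $\rel{Good}(e,\bar z,v)$ implies that $|v|$ is good.

Conversely, $\rel{Good}$ holds of all numerals for sequences outside $U_t$.
Suppose it holds of all numerals for children of $|v|$. Induction on $|n|$ gives
$\rel{Upto}(e,\bar z,v,n)$ for all numerals $n$, and hence
$\rel{Good}(e,\bar z,v)$. So $\rel{Good}$ holds of all numerals for good
sequences. Thus, in each member of $\K$, the goal $G_t$ is true iff $U_t$ has no
infinite branch. The class $\K$ is non-empty because $\Th(\K)$ is consistent, so
this is the required reduction. \qed
\end{proof}

\begin{theorem}\label{thm:effective}
Let $\Sigma$ be effectively presented, let $\K$ be a class of domains, and let
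$\Gamma=\Th(\K)$.
\begin{enumerate}
\item $\models_\K$ is r.e.\ iff $\Gamma$ is r.e.\ and $\K$ covers $\Gamma$. In
that case $\models_\K$ coincides with $\vdash_\Gamma$.
\item If $\models_\K$ is r.e.\ and, for some $L$, some model of $\Gamma$ is not
$L$-finite, then $\models_\K$ is $\Sigma^0_1$-complete.
\item $\models_\K$ is decidable iff $\Gamma$ is decidable and every model of
$\Gamma$ is $L$-finite for every $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sentences are goals, so $\Gamma$ reduces to $\models_\K$.

(1) If $\models_\K$ is r.e., then so is $\Gamma$. An r.e.\ set is not
$\Pi^0_1$-hard, so $\K$ is adequate by Proposition~\ref{prop:hard}, and covers
$\Gamma$ by Theorem~\ref{thm:main}. Conversely, if $\K$ covers $\Gamma$ then
$\models_\K$ is $\vdash_\Gamma$. By Lemmas~\ref{lem:togoal} and~\ref{lem:stages},
$\T\vdash_\Gamma c$ iff some $G^n$ is in $\Gamma$, which is an r.e.\ condition
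when $\Gamma$ is r.e.

(2) By (1), $\K$ is adequate, so \eqref{eq:goals} holds. For a machine $M$ with
halting state $h$, consider the goal with body
\[
\neg\exists u\,\rel{Zero}(u)\ \vee\ \exists u\,\rel{Last}(u)\ \vee\
\exists t,u,v\,\rel{Run}_h(t,u,v).
\]
It is true in every $L$-finite domain. In any other domain it is true iff $M$
halts. So it is true throughout $\Mod(\Gamma)$, or equivalently throughout $\K$,
iff $M$ halts.

(3) Necessity follows from (2) and the reduction of $\Gamma$. For sufficiency,
take the goal $G$ for $\T$ and $c$, and its fragment $L$. Let the sentence
$\varepsilon_n$ say that stages $n$ and $n+1$ of its system are equal. In a model
of $\Gamma$, the finite stages increase and range over finitely many relations,
so some $\varepsilon_n$ holds. Since $\varepsilon_n$ implies $\varepsilon_{n+1}$,
compactness gives an $n$ with $\varepsilon_n\in\Gamma$, which we can find by
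search. Then $\T\models_\K c$ iff $G^n\in\Gamma$. \qed
\end{proof}

\begin{corollary}\label{cor:tri}
Let $\Th(\D)$ be decidable, and let $\K$ be a non-empty class of its models. Then
$\models_\K$ is decidable, $\Sigma^0_1$-complete, or $\Pi^1_1$-hard. The class is
adequate for $\Th(\D)$ in the first two cases, and not in the third.
\end{corollary}

\section{Applications}

\subsection{Particular Domains}

Call a domain $\D$ adequate if $\{\D\}$ is adequate for $\Th(\D)$. We apply
Corollary~\ref{cor:complete}. For each inadequate domain below, consequence is
$\Pi^1_1$-hard by Proposition~\ref{prop:hard}, provided the signature is
effectively presented.

\paragraph{Constants and dense order.}
Let $\D$ be a Herbrand domain with only constants, finitely or infinitely many,
or let it be $(\mathbb{Q},<)$. Each reduct to finitely many symbols has finitely
many orbits of $k$-tuples under its automorphisms. So $\D$ is $L$-finite for all
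$L$, and is adequate.

\paragraph{Trees.}
Suppose that $\Sigma$ has a constant $a$ and a function symbol $f$ of positive
arity, and put $g(x)=f(x,\dots,x)$. Two variables suffice to say that $y$ is in
the range of $g^n$. Take these formulas, for all $n$, together with $y\neq g(y)$.
Each finite subset is satisfied by some $g^n(a)$. But a tree in the range of every
$g^n$ has all its nodes labelled $f$, and so equals its image under $g$. Hence the
domains of finite trees, of rational trees, and of all finite and infinite trees
are inadequate. In particular, \emph{a Herbrand domain is adequate iff all its
function symbols are constants}.

\paragraph{Ordered arithmetic.}
With $1$, $+$ and $<$, three variables suffice to express $y=n$ and $y>n$ for each
$n\geq1$. The set of all formulas $y>n$ is omitted in $\mathbb{Z}$, $\mathbb{Q}$
and $\mathbb{R}$. So these domains, and all their expansions, are inadequate.

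\paragraph{Algebraically closed fields.}
Consider such fields in characteristic $0$, with the symbols $0,1,+,\times$
(compare \cite{Rubin}). They share a decidable theory with quantifier elimination
\cite{CK}. A field of transcendence degree at least $k$ is $L$-saturated when $L$
has $k$ variables. Indeed, over $k-1$ parameters, each formula in one unknown
either has finitely many solutions, or is satisfied by every element
transcendental over the parameters. If a finitely satisfiable set contains a
formula of the first kind, one of its solutions satisfies the set. Otherwise a
transcendental element does.

A field of finite transcendence degree $d$ is not saturated for $d+4$ variables.
Over a transcendence basis $\bar z$, it omits the formulas $P(\bar z,y)\neq0$,
where $P$ ranges over non-zero integer polynomials. Each can be written with three
reusable auxiliary variables, by moving negative terms to the other side and
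accumulating products and sums one operation at a time.

So the field $\mathbb{C}$ is adequate. The formulas $y=n$ show that it is not
$L$-finite for three variables, so its consequence relation is
$\Sigma^0_1$-complete. Moreover, \emph{the algebraically closed fields of
characteristic $0$ and finite transcendence degree form an adequate class for
$\Th(\mathbb{C})$, although no finite subclass is adequate}.

\paragraph{Recursive saturation is not necessary.}
Take an equivalence relation with one class of each finite size and no infinite
class. Match two $k$-tuples if they agree on equalities and equivalences, and
corresponding entries lie in the same class whenever either lies in a class of
size less than $k$. A change to one entry of either tuple can always be answered
in the other so as to preserve the match. Matched tuples therefore satisfy the
same $k$-variable formulas. So this domain is $L$-finite for all $L$, and is
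adequate. Yet it omits the recursive type saying that the class of $y$ is
infinite.

\paragraph{Finite orders.}
Let $\K$ be the class of finite linear orders. The two-variable sentences ``there
is an increasing chain of length $n$'' are jointly consistent with $\Th(\K)$, and
no member satisfies them all. So $\K$ is not adequate for $\Th(\K)$. A
counterexample to $\T\models_\K c$ can be found by search, so $\models_\K$ is
$\Pi^0_1$-complete. Thus elementary equivalence cannot be dropped from the second
part of Proposition~\ref{prop:hard}.

\subsection{Other Logics}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:effective} depend on \DL\ only
through Lemmas~\ref{lem:least}, \ref{lem:togoal} and~\ref{lem:totheory}. The
theorems therefore hold for any logic that satisfies those lemmas.

One example is the variant of \DL\ without team defeat \cite{ABGM}, in which the
rule that supports a literal must itself override each applicable opponent. Its
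inference conditions are positive and first-order, preserve coherence, and agree
with those of \DL\ when the superiority relation is empty.

Another is normal constraint logic programming under the three-valued completion.
Fitting's operator is given by a system with a relation for the truth and a
relation for the falsity of each predicate, and its least fixed point is the least
three-valued model \cite{Fitting}. For Lemma~\ref{lem:totheory}, read the
unopposed rules as program clauses. Replace the second row of the table by
$[\psi]\leftarrow\mathit{not}\,[\gamma]$. Replace the last row by
$\langle\chi\rangle\leftarrow\mathit{not}\,[\chi]$,
$b_\psi\leftarrow\langle\chi\rangle$ and $[\psi]\leftarrow\mathit{not}\,b_\psi$,
where $b_\psi$ is a new atom with the arguments of $[\psi]$. The same two
inductions apply, with $b_\psi$ false exactly when $\langle\chi\rangle$ is false
for all $y$. Thus covering also characterizes the classes of domains for which
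the completeness theorem of Kunen and Stuckey holds.

\section{Conclusion}

For finite theories with constraints, \DL\ is sound and complete for a class of
domains exactly when the class covers the constraint theory. Over an effectively
presented signature, if a class fails to cover its own first-order theory, then no
effective proof system is sound and complete for it. The arguments rely on the
inference rules being positive and first-order, and we make no claim about
defeasible logics based on the well-founded or stable semantics.

\end{document}
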